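\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\eps}{\varepsilon}
\newcommand{\supCN}{\operatorname{supCN}}
\newcommand{\Good}{\mathrm{Good}}
\newcommand{\Bad}{\mathrm{Bad}}
\newcommand{\Msup}{M^{\uparrow}}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The Exact Cost of Maximal Permissiveness in Multilevel Coordination Control with Prefix-Closed Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Komenda, Masopust, and van Schuppen used a posteriori supervisors to compute the supremal three-level conditionally controllable and conditionally normal sublanguage of a prefix-closed, conditionally decomposable specification. We extend their theorem to any number of levels and determine its worst-case cost. We assume that the coordinators are projections of the plant and that all of them are supervised. The type of a hierarchy consists of its tree and of the kinds of events that appear at each node. From every fixed type we read off a number $h$ such that the supremal language has a generator of $h$-fold exponential size. For $h\ge1$, no smaller number of exponentials suffices, even for a fixed plant. Nonemptiness of the language is either decidable in polynomial time or complete for $g$-fold exponential space, where the case and the number $g$ are also read off the type. For three levels, the worst-case size is doubly exponential under full observation and five-fold exponential under partial observation. These two bounds persist when all projections are observers for the plant and the specification.
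\end{abstract}

\section{Introduction}

Coordination control supervises a synchronous product of finite automata without constructing the product. A coordinator follows the shared events, and every subsystem has a local supervisor~\cite{Aut12,JDEDS}. If the specification cannot be achieved, it is replaced by its supremal conditionally controllable and conditionally normal sublanguage~\cite{MaxPerm}. In the multilevel version, groups of subsystems have their own coordinators, which are coordinated in turn. The purpose of the additional levels is to make the synthesis cheaper.

Our starting point is the main theorem of Komenda, Masopust, and van Schuppen~\cite[Theorem~14]{KMS}. For three levels and prefix-closed languages, it obtains the supremal language from local supervisors and from a posteriori supervisors computed bottom-up. A version with one coordinator and a nonconflictingness assumption appears in~\cite{Distr}, and a relaxed three-level architecture is studied in~\cite{CDC16}. Less is known about the cost. A polynomial bound under observer conditions is stated in~\cite{KMS}, and minimizing the coordinator alphabet is NP-hard~\cite{JDEDS}. Recent results on hierarchical control concern the verification of consistency conditions~\cite{LOC,OC}. We know of no matching upper and lower bounds for the supremal multilevel language.

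In this paper, we give such bounds for every fixed type of hierarchy. We consider prefix-closed, conditionally decomposable specifications, and supervised coordinators that are projections of the plant. We first extend the formula of~\cite{KMS} to any height, following the idea of its proof, and identify the supervisors that can be left out. The remaining ones have $h$-fold exponential size, where $h$ is the weight of a certain path in the hierarchy. Our main result is that this number of exponentials is necessary for every type with $h\ge1$, whatever algorithm is used. We also classify, for every type, the complexity of deciding whether the supremal language is nonempty.

In the three-level architecture, one unobservable event of the top coordinator can raise $h$ from two to five. On the same instances, the monolithic supremal supervisor has at most singly exponential size. The instances can be chosen so that all projections are observers for the plant and for the specification. A polynomial bound therefore needs further assumptions, such as conditions on the intermediate supervisors.

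The lower bounds use nested counters, an idea due to Stockmeyer~\cite{Sto}, and the detection of errors in computations from~\cite{MS}. Towers of exponentials are also known in distributed synthesis for pipelines~\cite{PR}. What has to be shown here is that controllability and normality of nested projections can enforce such counters, at exactly the rate of the upper bound.

Section~\ref{sec:prel} fixes the notation, and Section~\ref{sec:multi} describes hierarchies and their types. Section~\ref{sec:upper} contains the construction and the upper bounds. The matching lower bounds are proved in Section~\ref{sec:lower}.

\section{Preliminaries}\label{sec:prel}

We use the standard notions of supervisory control~\cite{CL}. Let $A$ be a finite event set with uncontrollable events $A_u$ and observable events $A_o$. We distinguish three \emph{kinds} of events. An event is \emph{free} if it is controllable and observable, \emph{forced} if it is uncontrollable and observable, and \emph{hidden} if it is unobservable. For a language $L$, let $L^\circ$ be the set of its words that contain no free event.

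The projection $P_B$ erases the events outside $B$, and $Q=P_{A_o}$. The synchronous product of $X\subseteq B^*$ and $Y\subseteq C^*$ is
\[
 X\parallel Y=\{s\in(B\cup C)^*\mid P_B(s)\in X,\ P_C(s)\in Y\}.
\]
If $C\subseteq B'\subseteq B$, then
\begin{equation}\label{eq:proj}
 P_{B'}(X\parallel Y)=P_{B'}(X)\parallel Y .
\end{equation}
A \emph{generator} is a deterministic finite automaton with a partial transition function. We put $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. The class $k$-EXPSPACE consists of the problems decidable in space $\exp_k(N^{O(1)})$ on inputs of size $N$. Thus $0$-EXPSPACE is PSPACE.

Let $L\subseteq B^*$ be nonempty and prefix-closed. A projection $P$ is an \emph{observer} for $L$ if, whenever $s\in L$ and $P(s)t\in P(L)$, there is $s'$ with $ss'\in L$ and $P(s')=t$. It is \emph{output control consistent} (OCC) for $L$ if, in every word of $L$, every sequence of erased events that immediately precedes a retained uncontrollable event consists of uncontrollable events.

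A \emph{CN-sublanguage} of $L$ is a prefix-closed $Y\subseteq L$ that is controllable and normal, that is,
\[
 YA_u\cap L\subseteq Y \quad\text{and}\quad Q^{-1}Q(Y)\cap L=Y .
\]
Such a language is closed under extension, within $L$, by events that are not free. The union of all CN-sublanguages of $L$ contained in $X\subseteq L$ is again one, and is denoted by $\supCN(X,L)$.

Put $O=B\cap A_o$ and $U=O\cap A_u$. A \emph{policy} over $O$ is a prefix-closed language $Z\subseteq O^*$ with $ZU\subseteq Z$. Policies are closed under unions, intersections, and inverse projections to larger observable alphabets. The next lemma is a form of the formulas of Brandt et al.~\cite{Brandt}.

\begin{lem}\label{lem:policy}
Let $X\subseteq L$, and put
\[
 \Omega(X,L)=\{z\in O^*\mid \overline{\{z\}}\,U^*\cap Q(L\setminus X)=\emptyset\},
\]
where the bar denotes prefix closure.
\begin{enumerate}
\item The CN-sublanguages of $L$ are exactly the languages $L\parallel Z$, where $Z$ is a policy over $O$.
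\item $\Omega(X,L)$ is a policy, and $\supCN(X,L)=L\parallel\Omega(X,L)$. This language is nonempty if and only if $L^\circ\subseteq X$.
\item From generators for $X$ and $L$, a generator for $\Omega(X,L)$ is computable in exponential time, and in polynomial time if $B$ has no hidden event.
\end{enumerate}
\end{lem}
\begin{proof}
1) The language $L\parallel Z$ is a CN-sublanguage by the definitions. Conversely, let $Y$ be a CN-sublanguage. Then $Z=Q(Y)U^*$ is a policy and $Y\subseteq L\parallel Z$. We show by induction on the length that every $s\in L\parallel Z$ belongs to $Y$. If $Q(s)\in Q(Y)$, normality applies. Otherwise $Q(s)$ ends with an event of $U$, so $s=s'a$ with $a$ not free. Then $s'\in Y$ by induction, and hence $s\in Y$.

2) We have $L\parallel Z\subseteq X$ if and only if $Z$ is disjoint from $Q(L\setminus X)$. Since $\overline{\{z\}}U^*$ is the least policy containing $z$, the greatest such policy is $\Omega(X,L)$. It contains $\eps$ if and only if no word of $L\setminus X$ has its observation in $U^*$, that is, if and only if $L^\circ\subseteq X$.

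3) Construct a complete deterministic automaton for $Q(L\setminus X)$. The subset construction is needed only if there are hidden events. Delete the states from which a word of $U^*$ leads to an accepting state. The remaining automaton generates $\Omega(X,L)$.
\end{proof}

\section{Multilevel coordination control}\label{sec:multi}

\begin{definition}
A \emph{hierarchy} is a finite tree with root $r$ and an alphabet $B_v$ at every node $v$, such that $B_v\cap B_w$ is the alphabet of the lowest common ancestor of $v$ and $w$. The leaves represent subsystems and the other nodes represent coordinators. The parent of $v\ne r$ is denoted by $v^-$. The node $v$ \emph{introduces} the events of $B_v\setminus B_{v^-}$, and the root introduces $B_r$.
\end{definition}

In particular, $B_{v^-}\subseteq B_v$. We write $A=\bigcup_vB_v$, $P_v=P_{B_v}$, and $O_v=B_v\cap A_o$. The index $i$ ranges over the leaves. In the architecture of~\cite{KMS}, the root has the alphabet $A_k$, its children have the group coordinator alphabets $A_{k_j}$, and the leaves have the alphabets $A_i\cup A_{k_j}$.

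The plant is a nonempty prefix-closed regular language $L\subseteq A^*$. We put $L_v=P_v(L)$ and assume that $L=\ \parallel_iL_i$, as is the case for a product of subsystems placed at the leaves. The specification is $K=\ \parallel_iK_i$, where each $K_i\subseteq L_i$ is prefix-closed and regular. A conditionally decomposable specification has this form with $K_i=P_i(K)$. An \emph{instance} consists of the hierarchy and of generators for all $L_v$ and $K_i$. These are the data produced by the top-down design of~\cite{KMS}. Their total size is denoted by $N$.

\begin{definition}\label{def:adm}
A prefix-closed language $M\subseteq K$ \emph{meets the requirement at $v$} if $P_v(M)$ is a CN-sublanguage of $L_v$. It is \emph{multilevel conditionally controllable and conditionally normal}, or \emph{admissible} for short, if it meets the requirement at every node. The union of all admissible languages, which is admissible, is denoted by $\Msup$.
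\end{definition}

The usual definition refers to the plant $L_v\parallel P_{v^-}(M)$ instead of $L_v$. This makes no difference, as noted for controllability in~\cite{Distr}. Indeed, if the requirement at $v^-$ is met, this plant equals $L_v\parallel Z$ for a policy $Z$. By Lemma~\ref{lem:policy}, its CN-sublanguages are the CN-sublanguages of $L_v$ contained in it.

The requirement at the root is not listed in Definitions~10 and~11 of~\cite{KMS}, but the formula of that paper enforces it, and the proof of supremality needs it. For example, take two groups with the plants $\overline{\{a_1b\}}$ and $\overline{\{a_2b\}}$, where $a_1,a_2$ are free and $b$ is forced. Let $A_k=\{b\}$ and $A_{k_j}=\{a_j,b\}$. Then $K=\{\eps\}$ meets all requirements below the root, whereas the top a posteriori supervisor is empty. We therefore include the requirement at the root. Our lower bounds also hold without it if the root has at least two children.

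\begin{lem}\label{lem:glue}
Let $X_v\subseteq B_v^*$ satisfy $P_{v^-}(X_v)=X_{v^-}$ for all $v\neq r$. Then $M=\ \parallel_iX_i$ satisfies $P_v(M)=X_v$ for all $v$.
\end{lem}
\begin{proof}
The inclusion $P_v(M)\subseteq X_v$ follows by projecting from a leaf below $v$. Conversely, let $s_v\in X_v$. Project it to the ancestors of $v$. At every remaining node $w$, going downwards, choose $s_w\in X_w$ that projects to $s_{w^-}$. Now merge these words one at a time, parents first. The alphabet $B_w$ meets the union of the earlier alphabets in $B_{w^-}$, and there $s_w$ agrees with the word built so far. Hence the two words have a common interleaving. The final word belongs to $M$ and projects to $s_v$.
\end{proof}

We now define the parameters that determine the cost.

\begin{definition}\label{def:type}
The \emph{type} of a hierarchy consists of its tree and, for each node, of the set of kinds of events that the node introduces. The \emph{weight} of the edge from $v^-$ to $v$ is
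\[
 \lambda(v)=\begin{cases}
 0 & \text{if } O_v=O_{v^-},\\
 1 & \text{if } O_v\ne O_{v^-} \text{ and } B_{v^-}\subseteq A_o,\\
 2 & \text{if } O_v\ne O_{v^-} \text{ and } B_{v^-}\not\subseteq A_o .
 \end{cases}
\]
The \emph{rank} $\rho(i)$ of a leaf is $1$ if $B_i$ has a hidden event, and $0$ otherwise. For any other node $p$, it is
\[
 \rho(p)=\max\{\rho(v)+\lambda(v)\mid v^-=p\}.
\]
A node is \emph{mixed} if its alphabet has both a free event and an event that is not free. A node $v\ne r$ is \emph{critical} if it introduces a free event and $B_{v^-}$ has an event that is not free. Let $h$ be the greatest rank of a mixed node, with $h=0$ if there is none. If there is a critical node, let $g$ be the greatest rank of such a node.
\end{definition}

All these notions depend only on the type. Critical nodes are mixed, and so are all descendants of a mixed node. A type is \emph{full} if every node introduces both free and forced events. Table~\ref{tab} evaluates the results below for the full three-level types. No three-level type has $h>5$, and none without hidden events has $h>2$.

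\begin{table}[t]
\caption{Full types with three levels}\label{tab}
\centering
\begin{tabular}{lcl}
\hline
Hidden events & $h$ & Nonemptiness of $\Msup$\\
\hline
none & 2 & 1-EXPSPACE-complete\\
only outside the coordinators & 3 & 2-EXPSPACE-complete\\
in some $A_{k_j}$, but not in $A_k$ & 4 & 3-EXPSPACE-complete\\
in $A_k$ & 5 & 3-EXPSPACE-complete\\
\hline
\end{tabular}
\end{table}

\section{A Posteriori Supervisors for Hierarchies of Arbitrary Height}\label{sec:upper}

We define a policy $Z_v$ over $O_v$ at every node, starting from the leaves, and write $S_v=L_v\parallel Z_v$. For a leaf, let $Z_i=\Omega(K_i,L_i)$. A node $v$ with parent $p$ passes upwards the policy
\begin{equation}\label{eq:msg}
 \widetilde Z_v=\begin{cases}
 Z_v & \text{if } O_v=O_p,\\
 \Omega(P_p(S_v),L_p) & \text{otherwise.}
 \end{cases}
\end{equation}
The a posteriori supervisor at $p$ is $Z_p=\bigcap_{v^-=p}\widetilde Z_v$. In both cases of~\eqref{eq:msg},
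\begin{equation}\label{eq:step}
 L_p\parallel\widetilde Z_v=\supCN(P_p(S_v),L_p).
\end{equation}
In the second case this is Lemma~\ref{lem:policy}. In the first case, \eqref{eq:proj} gives $P_p(S_v)=L_p\parallel Z_v$, which is already a CN-sublanguage of $L_p$.

The following theorem extends~\cite[Theorem~14]{KMS} to any height. The supervisors that are computed there for the group coordinators before the local synthesis are not needed.

\begin{theorem}\label{thm:formula}
For every instance,
\[
 \Msup=L\parallel\big(\parallel_vZ_v\big)\quad\text{and}\quad P_r(\Msup)=S_r .
\]
\end{theorem}
\begin{proof}
Let $M=L\parallel(\parallel_vZ_v)$. We first show that $P_v(\Msup)\subseteq S_v$ for all $v$, which gives $\Msup\subseteq M$. At a leaf, this holds because $S_i=\supCN(K_i,L_i)$. Suppose that it holds at all children $v$ of $p$. Then $P_p(\Msup)$ is a CN-sublanguage of $L_p$ contained in every $P_p(S_v)$. By~\eqref{eq:step}, it is contained in $S_p$.

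For the converse, let $W_v$ be the product of the policies $Z_w$ on the path from $r$ to $v$, both ends included. Then $W_v$ is a policy over $O_v$, so $X_v=L_v\parallel W_v$ is a CN-sublanguage of $L_v$. Let $p=v^-$. Since $X_v=S_v\parallel W_p$, equation~\eqref{eq:proj} gives
\[
 P_p(X_v)=P_p(S_v)\parallel W_p .
\]
By~\eqref{eq:step}, we have $S_p\subseteq P_p(S_v)\subseteq L_p$. Both $S_p\parallel W_p$ and $L_p\parallel W_p$ equal $X_p$, and hence $P_p(X_v)=X_p$. Moreover, $M=\ \parallel_iX_i$, so $P_v(M)=X_v$ for all $v$ by Lemma~\ref{lem:glue}. Finally, $X_i\subseteq S_i\subseteq K_i$ gives $M\subseteq K$. Thus $M$ is admissible, and $P_r(M)=X_r=S_r$.
\end{proof}

Some of these supervisors need not be constructed. Let $E$ consist of the mixed nodes and of the leaves that have only free events.

\begin{theorem}\label{thm:upper}
The following statements hold.
\begin{enumerate}
\item $\Msup\neq\emptyset$ if and only if $L_i^\circ\subseteq K_i$ for every leaf $i$ and $L_{v^-}^\circ\subseteq P_{v^-}(S_v)$ for every critical node $v$.
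\item If $\Msup\ne\emptyset$, then $\Msup=L\parallel(\parallel_{v\in E}Z_v)$.
\item For a fixed type, generators for all $Z_v$ with $v\in E$ are computable in time $\exp_h(N^{O(1)})$, and $\Msup$ has a generator with at most $\exp_h(N^{O(1)})$ states.
\item For a fixed type, nonemptiness of $\Msup$ is decidable in polynomial time if no node is critical, and belongs to $g$-EXPSPACE otherwise.
\end{enumerate}
\end{theorem}
\begin{proof}
1) By Theorem~\ref{thm:formula}, $\Msup\neq\emptyset$ if and only if every $Z_v$ contains $\eps$. By Lemma~\ref{lem:policy} and~\eqref{eq:step}, $\eps\in Z_i$ if and only if $L_i^\circ\subseteq K_i$, and $\eps\in\widetilde Z_v$ if and only if $L_p^\circ\subseteq P_p(S_v)$, where $p=v^-$. So the conditions are necessary.

Sufficiency follows by induction from the leaves once we show that $\eps\in Z_v$ implies $\eps\in\widetilde Z_v$ for every $v\ne r$ that is not critical. Let $\eps\in Z_v$, so that $L_v^\circ\subseteq S_v$. If $v$ introduces no free event, then $L_p^\circ=P_p(L_v^\circ)$, because $L_p=P_p(L_v)$. Otherwise $B_p$ has only free events, and $L_p^\circ=\{\eps\}$. In both cases $L_p^\circ\subseteq P_p(S_v)$.

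2) Let $p$ be a coordinator with only free events. Every prefix-closed subset of $L_p$ is a CN-sublanguage, so $S_p=\bigcap_{v^-=p}P_p(S_v)$. In the formula of Theorem~\ref{thm:formula}, the factor $Z_p$ is therefore implied by $L$ and the factors of the children of $p$. We remove these factors from the root downwards. Every remaining node $v\notin E$ has no free event, so its only policies are $\emptyset$ and $O_v^*$. As $\Msup\neq\emptyset$, we have $Z_v=O_v^*$, and this factor can be removed too.

3) We show by induction that $Z_v$ is computable in time $\exp_{\rho(v)}(N^{O(1)})$. For leaves, this is Lemma~\ref{lem:policy}. An edge of weight $0$ requires no computation. On any other edge, a generator for $P_p(S_v)$ costs one exponential. The operator $\Omega$ costs a second exponential only if $B_p$ has a hidden event. The edge thus adds at most $\lambda(v)$ exponentials. All products have a bounded number of factors, and so they have polynomial cost. Since $\rho(v)\le h$ for $v\in E$, the claim follows from 2).

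4) We check the conditions of 1). Those at the leaves are inclusions between generators and take polynomial time. For a critical $v$, erasing events from a generator for $S_v$ gives a nondeterministic automaton for $P_{v^-}(S_v)$ of size $\exp_g(N^{O(1)})$. Inclusion in its language is decidable in space polynomial in this size.
\end{proof}

\section{Optimality for Every Type of Hierarchy}\label{sec:lower}

We construct instances in which the supervisor at a node of rank $m$ has to enforce a counter of $m$-fold exponential length. Each counter is used to measure distances in the next one.

\subsection{Counters}

Fix $n\ge2$ and let $\Gamma=\{\bot,\top,\#,0,1,\kappa\}$. The letters $0,1,\kappa$ are \emph{digits} with values $0,1,0$. The digit $\kappa$ signals a carry. Put
\[
 D_0=n,\qquad D_{m+1}=D_m(2^{D_m-1}+1).
\]
Then $D_m\ge\exp_m(n)$. For $\alpha,\beta\in\Gamma$, define $\varphi(\alpha,\beta)\subseteq\Gamma$ by the first applicable rule.
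\begin{itemize}
\item If $\alpha=\bot$, it is $\{\bot,\#\}$.
\item If $\alpha=\top$ or $\beta=\top$, it is $\{\top\}$.
\item If $\beta=\bot$, it is $\{0\}$.
\item If $\beta=\#$, it is $\{\top\}$ for $\alpha=\kappa$, and $\{\#\}$ otherwise.
\item If $\beta$ is a digit, take its value and add $1$ if $\alpha\in\{\#,\kappa\}$. For the results $0$, $1$, $2$, the set is $\{0\}$, $\{1\}$, $\{\kappa\}$, respectively.
\end{itemize}
The $j$-th letter of $x\in\Gamma^*$ is denoted by $x_j$, with $x_j=\bot$ for $j\le0$. A word is \emph{$0$-valid} if it is a prefix of a word of $\bot^*0^n\top^*$. A word $x$ is \emph{$(m+1)$-valid} if
\begin{equation}\label{eq:rule}
 x_j\in\varphi(x_{j-1},x_{j-D_m})\quad\text{for } 1\le j\le|x| .
\end{equation}

A nonempty word \emph{points to $0$} if it contains neither $\bot$ nor $\top$. It \emph{points to $q\ge1$} if its last letter is its only $\top$, and its first letter other than $\bot$ is at position $q$. For words $x,y\in\Gamma^*$ of the same length $k$, we define two relations.
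\begin{itemize}
\item $\Good(x,y)$ holds if $k=0$, or if $y$ points to some $q$ and $x_k\in\varphi(x_{k-1},x_q)$.
\item $\Bad(x,y)$ holds if some prefix $y_1\cdots y_j$ points to some $q$ and $x_j\notin\varphi(x_{j-1},x_q)$.
\end{itemize}
Both relations are recognized by finite automata that read $x$ and $y$ in parallel. These automata do not depend on $n$ or $m$.

\begin{lem}\label{lem:counter}
Let $m\ge0$.
\begin{enumerate}
\item There is a word $\gamma_m$ of length $D_m$, without $\bot$ and $\top$, such that the $m$-valid words are the prefixes of the words of $\bot^*\gamma_m\top^*$.
\item An $m$-valid word of length $j\ge1$ can point only to $\max(j-D_m,0)$, and some $m$-valid word of length $j$ does so.
\item A word $x$ is $(m+1)$-valid if and only if for every prefix $x'$ of $x$ there is an $m$-valid $y$ with $\Good(x',y)$.
\item A word $x$ is $(m+1)$-valid if and only if there is no $m$-valid $y$ with $\Bad(x,y)$.
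\end{enumerate}
\end{lem}
\begin{proof}
1) Take $\gamma_0=0^n$. For the $(m+1)$-valid words, let $D=D_m$. The first letter other than $\bot$ is $\#$, and~\eqref{eq:rule} determines all later letters. The first row of $D$ letters is $\#0^{D-1}$. Each further row consists of $\#$ and the binary successor of the preceding row, with the least significant digit first. A row ends with $\kappa$ exactly when the addition overflows. This happens in row number $2^{D-1}+1$, and only $\top$ follows.

2) By 1), the only $m$-valid word of length $j$ that points anywhere is the prefix of $\gamma_m$ if $j\le D_m$, and $\bot^{j-D_m-1}\gamma_m\top$ otherwise.

3), 4) By 2), an $m$-valid word of length $j$ that points to $q$ selects the letter $x_q=x_{j-D_m}$, and such a word exists for every $j\ge1$. Thus $\Good$ can confirm exactly the true instances of~\eqref{eq:rule}, and $\Bad$ can exhibit exactly the false ones. For 4), we also use that prefixes of valid words are valid, and that a valid word has valid extensions of every length.
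\end{proof}

\subsection{The plant and the specification}

Fix a type and a mixed node $v$. Choose a path from $v$ to a leaf on which the maximum in the definition of the rank is attained at every step. Cut the path at its edges of nonzero weight into segments $1,\dots,d$, numbered from the top. Let $v_l$ be the lowest node of segment $l$, and let $m_l=\rho(v_l)$. Then $m_1=\rho(v)$.

We call the level $l$ \emph{partial} if the alphabet of $v_l$ has hidden events. All levels below a partial level are partial. We have $m_d=1$ if $d$ is partial, and $m_d=0$ otherwise. For $l<d$, the difference $m_l-m_{l+1}$ is $2$ if $l$ is partial, and $1$ otherwise.

We place the following \emph{working events} on the path from $r$ to $v_d$.
\begin{itemize}
\item An event $c$ and a copy $\Gamma_1$ of $\Gamma$ are free. They are introduced at the lowest node, among $v$ and its ancestors, that introduces free events.
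\item For $2\le l\le d$, a copy $\Gamma_l$ of $\Gamma$ is observable. It is introduced at the highest node of segment $l$.
\item A nonempty alphabet $\Gamma_0$ and the \emph{tests} $t_0,\dots,t_d$ are not free. They are introduced at the highest node that introduces such events, which is $v$ or an ancestor of $v$.
\item An event $\tau$ is hidden. It is introduced at the highest node that introduces hidden events, if the path has one.
\end{itemize}
We always use a kind that the type allows at the node, preferring free to forced and forced to hidden. To obtain the prescribed type exactly, we add idle events, which occur in no word. All hidden events are declared uncontrollable.

For $1\le l\le d$, a \emph{block of level $l$} is a word
\[
 \tau^ja_0a_1\cdots a_l\,c\qquad(a_k\in\Gamma_k),
\]
where $0\le j\le5$ if $l$ is partial, and $j=0$ otherwise. A concatenation of blocks of level $l$, possibly empty, is \emph{complete}. Its projection to $\Gamma_k$ is its \emph{track} $x^k$. We identify $\{0,\dots,5\}$ with $\Gamma$, so that the exponents $j$ form one more track $u$. The track $u$ has no influence on the observation.

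We attach a condition $R_k$ on complete words to each test $t_k$. For $1\le l\le d$, the condition $R_l$ is
\begin{enumerate}
\item[(a)] ``$x^d$ is $0$-valid'', if $l=d$ is not partial;
\item[(b)] ``$u$ is not $0$-valid or $\neg\Bad(x^d,u)$'', if $l=d$ is partial;
\item[(c)] $\Good(x^l,x^{l+1})$, if $l<d$ is not partial;
\item[(d)] ``$\Bad(u,x^{l+1})$ or $\neg\Bad(x^l,u)$'', if $l<d$ is partial.
\end{enumerate}
The condition $R_0$ is a regular condition on $x^0$ and $x^1$ that holds for the empty word. It will be chosen later. The other conditions also hold for the empty word.

Let $H_l$ be the prefix closure of the set of words $st_k$, where $s$ is complete of level $l$ and $0\le k\le d$, subject to one restriction: if $k<l$, then $s$ satisfies $R_k$ or its track $x^{k+1}$ begins with $\top$. The second alternative provides a preimage in $H_{l+1}$ for every word $st_l\in H_l$ with $s\neq\eps$. The restrictions with $k<l$ read only tracks present at level $l$. Hence
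\[
 P_{v_l}(H_{l+1})=H_l\qquad(1\le l<d).
\]
The plant and the specification are
\[
 L=H_d,\qquad K=H_d\setminus\{st_d\mid s\text{ violates }R_d\}.
\]
Thus $L_{v_l}=H_l$. We put $K_{v_d}=K$, and $K_i=L_i$ at the other leaves. Since $v_d$ has all working events, $L=\ \parallel_iL_i$ and $K=\ \parallel_iK_i$.

Most requirements of this instance are redundant. A node off the path from $r$ to $v_d$ has the same working events as its lowest ancestor on the path, and therefore the same requirement. In particular, a second child of the root repeats the requirement at the root. At a node of segment $l$, the requirement follows from the one at $v_l$, by Lemma~\ref{lem:policy} and~\eqref{eq:proj}. Only the requirements at $v_1,\dots,v_d$ and at the proper ancestors of $v$ remain.

Let $M_c$ be the greatest sublanguage of $K$ that meets the requirements at $v_1,\dots,v_d$. Theorem~\ref{thm:formula}, applied to the chain of these nodes, gives $P_{v_1}(M_c)=T_1$, where
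\[
 T_l=\supCN(Y_l,H_l),\quad Y_d=K,\quad Y_l=P_{v_l}(T_{l+1}).
\]

\begin{lem}\label{lem:chain}
For $1\le l\le d$, a word of $H_l$ belongs to $T_l$ if and only if the track $x^l$ of its longest complete prefix is $m_l$-valid.
\end{lem}
\begin{proof}
We use downward induction on $l$. First, $Y_l$ contains every word of $H_l$ that does not end with $t_l$. For $l=d$, this is the definition of $K$. For $l<d$, insert the letter $\bot$ of $\Gamma_{l+1}$ before every $c$. The resulting word belongs to $T_{l+1}$ by induction.

Say that a complete word $s$ of level $l$ \emph{passes} if $st_l\in Y_l$. For $l=d$, this means that $s$ satisfies $R_d$. For $l<d$, a preimage of $st_l$ in $H_{l+1}$ has the form $s't_l$ with $s'$ complete. No valid word begins with $\top$. By induction, $s$ therefore passes if and only if some $m_{l+1}$-valid track $x^{l+1}$ makes $R_l$ true. In all cases, passing depends only on the pair $(x^l,u)$, and on $u$ only if $l$ is partial. We claim that
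\begin{equation}\label{eq:pass}
 \begin{gathered}
 x\text{ is $m_l$-valid if and only if }(x',u)\text{ passes}\\
 \text{for every prefix $x'$ of $x$ and every }u\in\Gamma^{|x'|}.
 \end{gathered}
\end{equation}
This is immediate in case (a). In cases (b) and (c), it follows from items 4) and 3) of Lemma~\ref{lem:counter}, respectively.

In case (d), let $m=m_{l+1}$. There are $m$-valid words of every length. By item 4), the pair $(x',u)$ thus passes if and only if $u$ is not $(m+1)$-valid or $\Bad(x',u)$ fails. By item 4) again, this holds for all $u$ if and only if $x'$ is $(m+2)$-valid. This proves~\eqref{eq:pass}.

Let $T$ be the language described in the lemma. It is prefix-closed. Within $H_l$, membership in $T$ depends only on the observation and can be lost only by the free event $c$. So $T$ is a CN-sublanguage of $H_l$. By the first paragraph and~\eqref{eq:pass}, we have $T\subseteq Y_l$, and hence $T\subseteq T_l$.

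Conversely, let $s$ be the longest complete prefix of a word of $T_l$. Take any complete prefix of $s$ and, if $l$ is partial, replace its track $u$ arbitrarily. The resulting word $s'$ belongs to $T_l$ by normality. Since $t_l$ is not free and $s't_l\in H_l$, we get $s't_l\in T_l\subseteq Y_l$. Thus $s'$ passes. By~\eqref{eq:pass}, the track $x^l$ of $s$ is $m_l$-valid.
\end{proof}

\subsection{The lower bounds}

\begin{theorem}\label{thm:size}
For every type with $h\ge1$, there are a hierarchy of this type and a fixed plant $L$ with the following property. For every $n\geq2$, there is a specification $K=\ \parallel_iK_i$, where $K$ and all $K_i$ have generators with $O(n)$ states, such that every nondeterministic automaton for $\Msup$ has more than $\exp_h(n)$ states.

If the type is full, either one of the following properties can be required in addition:
\begin{enumerate}
\item every projection $P_w$ is OCC for $L$;
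\item every projection $P_w$ is an observer for $L$, for $K$, and for all $L_i$ and $K_i$.
\end{enumerate}
\end{theorem}
\begin{proof}
Ranks do not decrease towards the root. Hence there is a mixed node $v$ of rank $h$ without a mixed proper ancestor. Apply the construction to $v$, with a one-letter alphabet $\Gamma_0$ and with $R_0$ always true. Only $R_d$ depends on $n$. So the plant is fixed, and $K$ has a generator with $O(n)$ states.

Let $w$ be a proper ancestor of $v$. If $w$ has only free events, its requirement is void. Otherwise it has no free event, and $P_w$ erases $\Gamma_1$. By Lemma~\ref{lem:chain}, replacing all letters of $\Gamma_1$ by $\bot$ maps $H_1$ into $T_1$. Therefore
\[
 P_w(M_c)=P_w(T_1)=P_w(H_1)=L_w,
\]
and $M_c$ meets the requirement at $w$. It follows that $\Msup=M_c$ and $P_{v_1}(\Msup)=T_1$.

Consider a trim automaton for $\Msup$ with $k$ states. The language $T_1$ contains a complete word with track $x^1=\gamma_h\top$. So some path from an initial state reads the letter $\top$ of $\Gamma_1$ and later ends with $c$. After removing cycles before and between these two transitions, the path has length at most $2k$. Its label belongs to $\Msup$, which is prefix-closed. The label is complete, and its track $x^1$ is $h$-valid and contains $\top$. It thus has more than $D_h$ blocks, each of length at least three. Hence $k>D_h\ge\exp_h(n)$.

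Now let the type be full. Then $v=r$, every segment is a single node, and $\Gamma_1,\dots,\Gamma_d$ are free. Every node has the event $c$. Between an uncontrollable event and the preceding $c$, or the beginning of the word, only $\tau$ can occur. Since $\tau$ is uncontrollable, property 1) holds.

To obtain property 2), we modify the instance in two steps. First, introduce a new free event $e_l$ at $v_l$, for $2\le l\le d$. Put $H_1'=H_1$ and
\[
 H_l'=H_l\cup\{s\,e_l\,t\mid s\in H_l,\ P_{v_{l-1}}(s)\,t\in H_{l-1}'\}.
\]
Then $P_{v_{l-1}}$ maps $H_l'$ onto $H'_{l-1}$. It is an observer for $H_l'$, because a continuation $t$ is realized by $e_lt$ if $e_l$ has not yet occurred, and by $t$ otherwise. Every word of $H_l'\setminus H_l$ contains the free event $e_l$. A subset of $H_l$ is therefore a CN-sublanguage of $H_l'$ if and only if it is one of $H_l$. So the plant $H_d'$ gives the same admissible sublanguages of $K$.

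Second, introduce a new forced event $f$ at the leaf $v_d$, and take the plant $\hat L=H_d'\parallel\{f\}^*$. Let $\pi$ erase $f$. The new specification $\hat K$ consists of the words of $\hat L$ in which every prefix $sf$ satisfies $\pi(s)\in K$. The other leaves again use their plants as specifications. The projection $\pi$ maps both $\hat L$ and $\hat K$ onto $H_d'$. It is an observer for both, since continuations without $f$ are restricted only by $H_d'$. Compositions of observers are observers, so property 2) holds.

If $M\subseteq K$ is admissible, then $M\parallel\{f\}^*$ is admissible in the new instance. Conversely, let $\hat M\subseteq\hat K$ be admissible. Controllability gives $\hat Mf\subseteq\hat M$, and so $\pi(\hat M)\subseteq K$. Writing $\hat M=\hat L\parallel Z$ with a policy $Z$, we get $\pi(\hat M)=H_d'\parallel\pi(Z)$, where $\pi(Z)$ is a policy. The projections to the other nodes are unchanged, so $\pi(\hat M)$ is admissible. The new supremal language is thus $\Msup\parallel\{f\}^*$. Deleting the $f$-transitions from an automaton for it gives an automaton for $\Msup$, and the bound carries over.
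\end{proof}

The bound also applies to distributed implementations. Suppose that one finite supervisor per node achieves $\Msup$ in product with the plant. As the plant and the tree are fixed, one of these supervisors has at least $\exp_h(\delta n)$ states, for a constant $\delta>0$ and all large $n$. In contrast, the monolithic language $\supCN(K,L)$ has a generator with $2^{O(n)}$ states, by the proof of Lemma~\ref{lem:policy}.

\begin{theorem}\label{thm:hard}
For every fixed type with a critical node, deciding whether $\Msup\ne\emptyset$ is $g$-EXPSPACE-complete under polynomial-time reductions. For every other fixed type, it is decidable in polynomial time.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:upper}, only hardness remains. Consider a deterministic one-tape Turing machine that always halts and uses $g$-fold exponential space, and let $\omega$ be its input. Choose $n$, polynomial in $|\omega|$, so that the computation fits into $D-1$ cells, where $D=D_g$.

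Let $\Gamma_0$ consist of a separator $\$$, the tape symbols, and the pairs of a state and a tape symbol. Write the computation as an infinite word $\xi=\$C_1\$C_2\cdots$, where every configuration has length $D-1$ and the halting configuration is repeated. Let $\iota$ be the word $\$C_1$ followed by infinitely many blanks. There is a function $\psi$, depending only on the machine, such that
\[
 \xi_j=\iota_j\ \ (j\le D),\qquad
 \xi_{q+D}=\psi(\xi_{q-1},\xi_q,\xi_{q+1})\ \ (q\ge1).
\]
Here, position $0$ of a word over $\Gamma_0$ is read as a blank.

Apply the construction to a critical node $v$ of rank $g$. Write $x=x^0$ and $y=x^1$. Let $R_0$ hold if $x$ does not contain the rejecting state, or if some prefix $y_1\cdots y_j$ points to a position $q<j$ such that
\begin{itemize}
\item $q=0$ and $x_j\ne\iota_j$, or
\item $q\ge1$ and $x_j\ne\psi(x_{q-1},x_q,x_{q+1})$.
\end{itemize}
This condition has a deterministic automaton of size polynomial in $|\omega|$. By item 2) of Lemma~\ref{lem:counter}, no $g$-valid $y$ exhibits such an error in a prefix of $\xi$. If $x$ is not a prefix of $\xi$, some $g$-valid $y$ exhibits an error at the first position where the two words differ. Here we use $D\ge2$. Consequently, the machine accepts if and only if
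\begin{equation}\label{eq:acc}
 \text{every $x\in\Gamma_0^*$ satisfies $R_0$ with some $g$-valid $y$.}
\end{equation}

Let $p=v^-$. Since $v$ is critical, $c$ and $\Gamma_1$ are introduced at $v$. The working events of $p$ are those of $\Gamma_0$, the tests, and possibly $\tau$. Thus $L_p$ is the prefix closure of
\[
 \big(\{\eps,\tau,\dots,\tau^5\}\,\Gamma_0\big)^*\{t_0,\dots,t_d\},
\]
with $\tau$ erased if $\tau\notin B_p$. No free event occurs in $L_p$. A nonempty $M$ therefore meets the requirement at $p$ if and only if $P_p(M)=L_p$, and it then meets the requirements above $p$ as well. Hence $\Msup\ne\emptyset$ if and only if $P_p(M_c)=L_p$, that is, $P_p(T_1)=L_p$.

By Lemma~\ref{lem:chain}, $P_p(T_1)$ contains all words of $L_p$ that do not end with $t_0$. It contains a word with track $x$ that ends with $t_0$ if and only if some $g$-valid $y$ satisfies $R_0$ with $x$. So $\Msup\ne\emptyset$ is equivalent to~\eqref{eq:acc}.

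It remains to bound the size of the instance. The generators for $K$ and $H_l$ are products of a bounded number of automata of polynomial size. A node of segment $l$ has the plant $H_l$, possibly with $\tau$ erased. If $\tau$ is erased, then no $R_k$ with $k<l$ reads $u$, and it suffices to delete the $\tau$-transitions. The plants at and above $p$ do not depend on $\omega$. Every node off the path repeats a plant on the path. The instance is thus computable in polynomial time.
\end{proof}

In all our instances, the controllable events are observable. Controllable and observable languages are then normal~\cite{CL}. The lower bounds of Theorems~\ref{thm:size} and~\ref{thm:hard} therefore remain valid if conditional normality is replaced by conditional observability.

\section{Concluding remarks}

For prefix-closed specifications and supervised coordinators obtained by projection, the type of the hierarchy determines the number of exponentials in the worst-case size of the supremal admissible language. It also determines the complexity of nonemptiness. If the hierarchy is part of the input, nonemptiness is decidable but not elementary, by Theorem~\ref{thm:hard} and the space hierarchy theorem. We have not determined the best polynomial at the top of the towers, and our upper bounds do not address nonblockingness.

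The results indicate what has to be assumed, or given up, for a cheaper synthesis. With one coordinator and full observation, the observer and OCC properties together make a posteriori supervisors unnecessary~\cite{Aut12,JDEDS}. By Theorem~\ref{thm:size}, neither property alone lowers the tower for a full type. Alternatively, one can keep only the policies at the leaves, as proposed for two subsystems in~\cite{Distr}. They take at most exponential time at any height, and their closed loop is safe and contains $\Msup$. However, that closed loop need not be admissible. All further exponentials are the price of the requirements at the coordinators.

\end{document}
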